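# A Bahadur Representation and a Dimension-Free Exponential Inequality for Median–MAD Outlyingness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stahel–Donoho outlyingness of a point is its largest (median, MAD) score over all univariate projections of a sample of size $n$ in $\mathbb R^d$. Its limit theory is known for fixed $d$, while the bounds available in growing dimension have errors of order $(d/n)^{1/2}$. We consider distributions that satisfy an isoperimetric inequality and have bounded projected densities. For these we prove that its relative deviation from a nonrandom center is of order $n^{-1/2}$, with exponential tails, whenever $d/n$ stays below $1/2$ by a fixed margin. The dimension enters only through the isoperimetric constant. If, in addition, the most outlying direction is well separated and the Fisher information along it is bounded, we prove a weak Bahadur representation about the same center for all $d=o(n)$. Its linear term is that of a single projection. No symmetry is assumed, and the modified MAD is covered. For the usual MAD, the constant $1/2$ and the condition $d=o(n)$ are best possible. As an application, for normal data with $d\to\infty$ and $d=o(n)$, the customary chi-square outlier cutoff keeps its level if and only if $d=o(n^{4/7})$, and a nonrandom shift of the cutoff restores the level throughout.

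*AMS 2020 Subject Classification*: Primary 62G20. Secondary 60E15, 62G35.

*Key words and phrases*: Median absolute deviation; Bahadur representation; Projection depth; High dimension; Isoperimetry.

## 1 Introduction

A standard way to judge whether a point is a multivariate outlier is to standardize its projection by the median and MAD of the projected sample, and then to maximize over directions. This outlyingness, due to Stahel (1981) and Donoho (1982), underlies the Stahel–Donoho estimators and projection depth. Mazumder and Serfling (2009) linearized the sample MAD and its modifications with outlyingness functions in view, and their results handle any fixed finite set of directions. We treat the maximum over all directions, in a dimension that may be comparable to the sample size.

For real numbers $y_1,\dots,y_n$, let Med be their usual median, and let $W_{1:n}\le\dots\le W_{n:n}$ be the ordered values of $|y_i-\mathrm{Med}|$. Put
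$$\mathrm{MAD}^{(k)}=\tfrac12\left(W_{\lfloor (n+k)/2\rfloor:n}+W_{\lfloor (n+k+1)/2\rfloor:n}\right).$$
The usual MAD has $k=1$. The choices $k=d-1$ and $k=d$ improve breakdown points (Tyler, 1994, Gather and Hilker, 1997).

Let $X,X_1,\dots,X_n$ be independent with law $P$ on $\mathbb R^d$. For a unit vector $u$, let $M(u)$ and $S(u)$ be the Med and $\mathrm{MAD}^{(k)}$ of $u'X_1,\dots,u'X_n$, and let $\nu(u)$ and $\zeta(u)$ be the median and MAD of $u'X$. The sample and population outlyingness of $x$ are
$$O_n(x)=\sup_{|u|=1}\frac{u'x-M(u)}{S(u)},\qquad O(x)=\sup_{|u|=1}\frac{u'x-\nu(u)}{\zeta(u)}.\tag{1}$$
Both are nonnegative and affine invariant. Throughout, **$b_n(x)$ denotes a median of the random variable $O_n(x)$.**

The usual methods do not resolve $O_n(x)$ to order $n^{-1/2}$ when $d$ is large. Linearizing quantiles uniformly over directions gives a remainder bound of order $(d/n)^{3/4}$, up to logarithms (Ahidar-Coutrix, 2026), which is too large once $d$ exceeds $n^{1/3}$. Concentration of measure does not help directly, because an order statistic has Lipschitz constant $1$ in the data, where a mean has $n^{-1/2}$. The maximization also overfits: for normal data, the relative error of $O_n(x)$ can be of larger order than $n^{-1/2}$ as soon as $d/n^{1/4}\to\infty$ (Theorem 4).

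Our main finding is that, under the conditions of Section 2, this excess error is nonrandom. About $b_n(x)$, the relative fluctuation is of order $n^{-1/2}$ even for $d$ proportional to $n$, up to the ratio $1/2$ at which the usual MAD collapses (Theorem 1). For all $d=o(n)$, the fluctuation is asymptotically that of the score in one fixed direction (Theorem 2). For normal data this determines exactly when chi-square cutoffs work, and how to repair them (Corollary 5).

The proofs express the median and MAD through three counts. Optimized counts concentrate in any dimension. The main step (Lemma 9) uses isoperimetry to show that widening the three sets by $w$ raises the expected optimized count by order $nw$, however rich the class of directions is. Section 2 states the results, and Sections 3–5 prove them.

## 2 Exponential Inequality and Weak Bahadur Representation

Write $B^w$ for the set of points within Euclidean distance $w$ of a closed set $B$. By invariance, the conditions below need only hold in some affine coordinate system.

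(**I**) For every unit $u$, the variable $u'X$ has a density bounded by $1$. For some $\kappa\in(0,1]$, all closed $B$ and all $0\le w\le1$,
$$P(B^w)\ge P(B)+\kappa w\,P(B)\{1-P(B)\}.\tag{2}$$

Cheeger's isoperimetric inequality with constant $h$ integrates to (2) with $\kappa=1-e^{-h}$. The density bound holds for every log-concave law with identity covariance (Lovász and Vempala, 2007). Hence (**I**) holds with a universal $\kappa$ for normal laws and for products of univariate log-concave laws (Bobkov and Houdré, 1997). It holds with $\kappa\ge c/\sqrt{\log 2d}$ for every log-concave density (Klartag, 2023).

In limit statements $d$, $k$, $P$ and $x$ may depend on $n$. For the representation we assume the following, with all constants independent of $n$.

(**W**) Condition (**I**) holds. The supremum $O(x)$ is attained at $u_0$, and for each $\varepsilon>0$ there is $\delta>0$ such that
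$$\frac{u'x-\nu(u)}{\zeta(u)}\le O(x)-\delta\{1+O(x)\}\quad\text{whenever }|u-u_0|\ge\varepsilon.\tag{3}$$
Also, with $T_{\alpha,\gamma}(y)=y+\{\alpha+\gamma(u_0'y-\nu(u_0))\}u_0$, the law $P_{\alpha,\gamma}$ of $T_{\alpha,\gamma}(X)$ satisfies
$$\int\left(\sqrt{dP_{\alpha,\gamma}}-\sqrt{dP}\right)^2\le K(\alpha^2+\gamma^2),\qquad|\alpha|,|\gamma|\le1/2.\tag{4}$$

Condition (3) identifies the most outlying direction. Condition (4) bounds the Fisher information for shifting and stretching along that one direction. Normal laws satisfy (**W**) whenever the Mahalanobis distance of $x$ from the mean stays away from zero.

Let $F$ and $\widehat F_n$ be the true and empirical distribution functions of $u_0'X$. Put $\nu=\nu(u_0)$, $\zeta=\zeta(u_0)$,
$$G'(\zeta)=F'(\nu-\zeta)+F'(\nu+\zeta),\qquad\beta=F'(\nu-\zeta)-F'(\nu+\zeta),$$
$$V_n=\frac{1/2-\widehat F_n(\nu)}{F'(\nu)},\qquad Y_n=\frac{1/2-[\widehat F_n(\nu+\zeta)-\widehat F_n(\nu-\zeta)]}{G'(\zeta)}+\frac{\beta}{G'(\zeta)}V_n.$$
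These are the univariate linear terms for the median and MAD. The sign before $\beta$ agrees with equation (18) of Mazumder and Serfling (2009); their equation (7) prints the opposite sign.

**Theorem 1** *Dimension-free exponential inequality. Assume* (**I**), *$d+1\le(1/2-\eta)n$ for some $\eta>0$, and $1\le k\le n/2$. There are $c,C>0$, depending only on $\eta$, with the following property. Let $x\in\mathbb R^d$, and let $\lambda\ge1$ and the integer $J\ge0$ satisfy $\lambda/\sqrt n+J/n\le c\kappa$. Then, with probability at least $1-3e^{-2\lambda^2}$,*
$$\left|\log\frac{1+\widetilde O_n(x)}{1+b_n(x)}\right|\le\frac C\kappa\left(\frac\lambda{\sqrt n}+\frac Jn\right)\tag{5}$$
*for the outlyingness $\widetilde O_n$ of every sample obtained by replacing at most $J$ observations.*

**Theorem 2** *Weak Bahadur representation. Assume* (**W**), *$d=o(n)$ and $k=o(n)$. Then*
$$O_n(x)-b_n(x)=-\frac{V_n+O(x)Y_n}{\zeta}+\{1+O(x)\}\Delta_n,\qquad\Delta_n=o_p(n^{-1/2}).\tag{6}$$
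*This remains true if $O_n(x)$ is computed after $o(\sqrt n)$ observations are replaced arbitrarily.*

Let $\sigma_n^2/n$ be the variance of the linear term in (6). Lemma 10 below shows that $\sigma_n$ is of exact order $1+O(x)$, so Lindeberg's theorem gives the next result.

**Corollary 3** *(Limit normal distribution) Under the assumptions of Theorem 2,*
$$\sqrt n\,\{O_n(x)-b_n(x)\}/\sigma_n\xrightarrow{d}N(0,1).$$

Now let $P=N_d(\mu,\Sigma)$, with $\Sigma$ nonsingular, and put $r(x)=|\Sigma^{-1/2}(x-\mu)|$. Here $\zeta=\Phi^{-1}(3/4)$ and $O(x)=r(x)/\zeta$. Write $q=(d/n)^{1/3}$.

**Theorem 4** *The normal model.*

*(i) There are universal $c,C>0$ such that, if $d\to\infty$, $d=o(n)$, $k=o(nq)$ and $r(x)\ge\sqrt d$, then for all large $n$*
$$cq^2-C\frac kn-\frac C{\sqrt n}\le\frac{b_n(x)}{O(x)}-1\le Cq^2-c\frac kn+\frac C{\sqrt n}.\tag{7}$$

*(ii) If $d/n$ has a limit in $(0,1/2)$, $k=1$ and $r(x)\ge n$, then (6) fails for every choice of centering constants.*

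In the normal model define $\delta_n=\zeta b_n(x)-\sqrt d$, for any $x$ with $r(x)=\sqrt d$. This number depends only on $(n,d,k)$. Let $\chi_{d,\alpha}^2$ be the upper $\alpha$ point of the chi-square law, with $\alpha\in(0,1)$ fixed.

**Corollary 5** *(Outlier cutoffs) Let $P$ be normal, $d\to\infty$, $d=o(n)$ and $k=o(nq)$. Let $X_*$ be either $X_1$ or a new observation.*

*(i) We have $\zeta O_n(X_*)=r(X_*)+\delta_n+o_p(1)$, even if $o(n/\sqrt d)$ other observations are replaced arbitrarily. Hence the rule that flags $X_*$ when $\zeta O_n(X_*)>\chi_{d,\alpha}+\delta_n$ has limiting level $\alpha$.*

*(ii) For $k\le d$, the rule with the customary cutoff $\chi_{d,\alpha}$ has limiting level $\alpha$ if and only if $d=o(n^{4/7})$. Its level tends to $1$ if $d/n^{4/7}\to\infty$.*

*(iii) If $d/n^{1/4}\to\infty$, there is $k=k(n,d)$ of exact order $d^{2/3}n^{1/3}$ for which $\delta_n\to0$. With this modified MAD the customary cutoff has limiting level $\alpha$.*

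**Remark 6** *Scope and limitations.* (i) If $k=1$ and $n/2<d\le n$, a hyperplane through $d$ observations holds a majority of the sample, so $O_n(x)=\infty$ almost surely under (**I**). The constant $1/2$ in Theorem 1 is therefore sharp. Corollary 3 shows that the rate $n^{-1/2}$ is sharp, and Theorem 4(ii) does the same for the range $d=o(n)$ in Theorem 2.

(ii) Taking $J=1$ allows $x$ to be a sample point. If $\sqrt{(\log n)/n}=o(\kappa)$, a union bound with $\lambda=\sqrt{\log n}$ gives (5) at all $n$ sample points at once, with probability at least $1-3/n$ for large $n$.

(iii) The results concern the exact supremum in (1), not its approximation by sampled directions. In general $b_n(x)$ depends on $P$. Condition (**I**) forces exponential tails, so gross errors are covered only through the replaced observations. We give no almost sure rate for $\Delta_n$. □

**Remark 7** *Relation to earlier work.* (i) For one projection, Serfling and Mazumder (2009) give an exponential inequality, and Mazumder and Serfling (2009) give weak and strong representations under milder conditions than ours. For fixed $d$, root-$n$ theory is developed by Maronna and Yohai (1995), Zuo (2003), and Zuo, Cui and He (2004).

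(ii) In growing dimension, Depersin and Lecué (2021) bound the projected MAD and the outlyingness uniformly. In the normal case their MAD bound has relative error of order $\sqrt{d/n}+J/n$, and they also treat heavy tails by medians of means. Theorem 1 is pointwise and differently centered, and it removes the factor $\sqrt d$. Pires and Branco (2019) describe the degeneracy of the outlyingness for $d\ge n$. We know of no earlier linearization of (1) with $d\to\infty$.

(iii) Three ideas are borrowed. The differentiation in Lemma 9 is the formula of Margulis (1974) and Russo (1981). Separating a large bias from a concentrated remainder follows Koltchinskii and Lounici (2016), who do so for spectral projectors. The scale $q$ comes from the cube-root balance of Kim and Pollard (1990); see also Grübel (1988) on the length of the shorth. □

## 3 Proof of the Exponential Inequality

Let $\widehat P_n$ be the empirical measure. The constants $c,C$ may change from line to line. Here and later we use four standard facts (Boucheron, Bousquet and Lugosi, 2005, Boucheron, Lugosi and Massart, 2013).

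* *Bounded differences.* If changing one observation changes $Z$ by at most $1$, each tail of $Z-EZ$ beyond $\lambda\sqrt n$ has probability at most $e^{-2\lambda^2}$.
* *Efron–Stein.* We have $\operatorname{Var}Z\le\sum_iE(Z-Z^{(i)})_+^2$, where $Z^{(i)}$ has $X_i$ resampled.
* *VC bounds.* Over a class of VC dimension at most $v\le n$, we have $E\sup|\widehat P_n-P|\le C\sqrt{v/n}$ and $E\sup(\widehat P_n-2P)_+\le C(v/n)\log(en/v)$. Boolean combinations of boundedly many halfspaces have $v\le Cd$.
* *Bernstein.* For at most $e^H$ functions, $H\ge1$, with $|f|\le1$ and $Pf^2\le\sigma^2$, we have $E\max|(\widehat P_n-P)f|\le C(\sigma\sqrt{H/n}+H/n)$.

We first pass from order statistics to counts. For $\theta=(u,m,s)$ with $|u|=1$ and $s>0$, put $R(\theta)=(u'x-m)/s$ and
$$A_1(\theta)=\{y:u'y\le m\},\quad A_2(\theta)=\{y:u'y\ge m\},\quad A_3(\theta)=\{y:|u'y-m|\le s\}.$$
Let $C_j(\theta,w)$ be the number of observations in $A_j(\theta)^w$. Define the levels
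$$\ell_1=\lceil n/2\rceil,\qquad\ell_2=\lceil n/2\rceil-\tfrac13,\qquad\ell_3=\lfloor(n+k)/2\rfloor-\tfrac23.$$
They are at most $3n/4$, and their distinct fractional parts will prevent ties. For compact $\Theta$ put
$$N(\Theta,w)=\max_{\theta\in\Theta}\ \min_{j\le3}\,\{C_j(\theta,w)-\ell_j\},$$
with value $-\infty$ if $\Theta$ is empty.

When $S(u)>0$ for all $u$, we have two implications:
$$\theta=(u,M(u),S(u))\ \Longrightarrow\ \min_j\{C_j(\theta,0)-\ell_j\}\ge0,\tag{8}$$
$$\min_j\{C_j(\theta,w)-\ell_j\}\ge2\ \Longrightarrow\ 1+O_n(x)\ge\{1+R(\theta)\}e^{-2w/s}.\tag{9}$$
The first follows from the definitions. In the second, the counts force $|M(u)-m|\le w$ and $S(u)\le s+2w$. Hence
$$1+O_n(x)\ge1+\frac{(sR(\theta)-w)_+}{s+2w}\ge\{1+R(\theta)\}\frac s{s+2w},$$
which gives (9). Both implications remain true, with the same levels, if $S$ and $O_n$ are computed with $k+1$ in place of $k$.

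**Proof of Theorem 1.** Let $p=p(\eta)$ and the event $\mathcal E$ be as in Lemma 8 below. For $\tau>0$ consider the compact set
$$\Theta_\tau=\{\theta:\ P(A_1(\theta))\ge p,\ P(A_2(\theta))\ge p,\ s\ge p/2,\ 1+R(\theta)\ge e^\tau\}.$$
Put $D=\lambda\sqrt n+J+2$ and $w=96D/(p\kappa n)$. If $c$ is small enough, then $w\le1$, $D\le n/8$, $J\le\eta n/2$ and $2\lambda^2\le n$.

On $\mathcal E$, every triple $(u,M(u),S(u))$ of an altered sample meets the first three constraints defining $\Theta_\tau$. Indeed, each of its three sets holds at least $(1-\eta)n/2$ original observations, and projected densities are at most $1$. Write $\widetilde\Lambda=\log\{1+\widetilde O_n(x)\}$. Then (8) and (9) give, on $\mathcal E$,
$$\widetilde\Lambda\ge\tau\ \Rightarrow\ N(\Theta_\tau,0)\ge-J,\qquad N(\Theta_\tau,w)\ge J+2\ \Rightarrow\ \widetilde\Lambda\ge\tau-4w/p.$$
For nonempty $\Theta_\tau$, Lemma 9 below with $W=1$ gives
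$$EN(\Theta_\tau,w)\ge\min\{n/8,\ EN(\Theta_\tau,0)+p\kappa wn/48\}.$$
Thus either $EN(\Theta_\tau,0)<-D$ or $EN(\Theta_\tau,w)\ge D$. By bounded differences, for each $\tau>0$ at least one of the following holds, with extrema taken over all altered samples:
$$\text{(a) }\Pr(\mathcal E,\ \sup\widetilde\Lambda\ge\tau)\le e^{-2\lambda^2},\qquad\text{(b) }\Pr(\mathcal E,\ \inf\widetilde\Lambda<\tau-4w/p)\le e^{-2\lambda^2}.$$

The number $\tau_0=\log\{1+b_n(x)\}$ is a median of $\widetilde\Lambda$ for the unaltered sample, and $e^{-2\lambda^2}+\Pr(\mathcal E^c)<1/2$. Therefore (b) fails at $\tau=\tau_0+5w/p$, so (a) holds there. Likewise, if $\tau_0>0$, then (a) fails at $\tau=\tau_0$, so (b) holds there. If $\tau_0=0$, no lower bound is needed. It follows that $\sup|\widetilde\Lambda-\tau_0|\le5w/p$ outside an event of probability at most $2e^{-2\lambda^2}+e^{-n}$. This proves (5). □

The first lemma keeps all medians central and all MADs away from zero.

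**Lemma 8** *Let $d+1\le(1/2-\eta)n$. There is $p=p(\eta)>0$ such that the following event $\mathcal E$ has probability at least $1-e^{-n}$: every closed halfspace or slab that holds at least $(1-\eta)n/2$ observations has $P$-measure at least $p$.*

**Proof.** Let $L\ge2$ be an integer, $p=1/(2L)$ and $h=\lceil(1-\eta)n/2\rceil$. Draw $(L-1)n$ further observations. If some set violates $\mathcal E$, Markov's inequality shows that it holds at most $n$ new points with conditional probability at least $1/2$. It then picks out at most $2n$ of the $Ln$ points, at least $h$ of them among the first $n$.

Each subset picked out has the form $\{i:|a'X_i-b|<1\}$, with $(a,b)$ in an open cell of an arrangement of $2Ln$ hyperplanes in $\mathbb R^{d+1}$. So there are at most $\{2eLn/(d+1)\}^{d+1}\le e^n(2L)^{d+1}$ such subsets. Under a random ordering of the pooled sample, a given subset of size at most $2n$ has $h$ or more members among the first $n$ with probability at most $2^n(2/L)^h$. Hence
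$$\Pr(\mathcal E^c)\le C^nL^{d+1-h}\le(CL^{-\eta/2})^n,$$
and it remains to take $L$ large. □

The second lemma is the central one. Its weight $W$ is needed in Section 4.

**Lemma 9** *Assume (2). Let $\Theta$ be nonempty and compact, with $P(A_1(\theta))\ge p$ and $P(A_2(\theta))\ge p$ on $\Theta$. Let $W\in[0,1]$ be a statistic that changes by at most $\varepsilon$ when one observation is changed. Then, for $0\le w\le1$,*
$$E\big[W\{N(\Theta,w)-N(\Theta,0)\}\big]\ge\frac{p\kappa w}6\Big(E\big[W\{n/4-N(\Theta,w)\}\big]-2n\varepsilon\Big).$$

**Proof.** Mark the observations independently with probability $\pi$. Define $N_\pi$ in the same way as $N$, except that a marked observation is counted when it lies in $A_j(\theta)^w$ and an unmarked one when it lies in $A_j(\theta)$. Thus $N_0=N(\Theta,0)$ and $N_1=N(\Theta,w)$.

Fix $i$, and condition on the other observations and their marks. Let $N^-$ be the value with observation $i$ deleted and the levels unchanged. Let $N^0(y)$ and $N^1(y)$ be the values with that observation placed at $y$, unmarked and marked respectively. All these values are multiples of $1/3$, and
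$$N^-\le N^0(y)\le N^1(y)\le N^-+1.$$
Define
$$U_i=\{y:N^0(y)=N^-+1\}.$$
This set is closed, since the counts are upper semicontinuous and $\Theta$ is compact. If $|y-y'|\le w$, then $N^1(y)\ge N^0(y')$. Therefore
$$N^1(y)-N^0(y)\ge\tfrac13\,\mathbf 1\{y\in U_i^w\setminus U_i\}.\tag{10}$$

Let $\theta=(u,m,s)$ attain $N^-$. The hyperplane $H=\{u'y=m\}$ lies in all three sets $A_j(\theta)$, so $H\subset U_i$. It follows that the complement of $U_i$ is the disjoint union of the complements of $U_i\cup A_1(\theta)$ and $U_i\cup A_2(\theta)$. One of these two unions, say $B$, thus has $1-P(B)\ge\{1-P(U_i)\}/2$, and it also has $P(B)\ge p$. A segment from a point outside $B$ to the halfspace used in $B$ must meet $H$, so $B^w\setminus B\subset U_i^w\setminus U_i$. Applying (2) to $B$ gives
$$P(U_i^w\setminus U_i)\ge\tfrac12p\kappa w\{1-P(U_i)\}.\tag{11}$$

Let $W_i$ be the positive part of $W-\varepsilon$, evaluated with $X_i$ replaced by $0$. It does not depend on $X_i$, and $W-2\varepsilon\le W_i\le W$. The Margulis–Russo formula says that the derivative of the polynomial $E[WN_\pi]$ is the sum over $i$ of $E[W\{N^1(X_i)-N^0(X_i)\}]$. By (10) and (11),
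$$\frac d{d\pi}E[WN_\pi]\ge\frac{p\kappa w}6\sum_iE\big[W_i\mathbf 1\{X_i\notin U_i\}\big]\ge\frac{p\kappa w}6\Big(E\big[W\,\#\{i:X_i\notin U_i\}\big]-2n\varepsilon\Big).$$

It remains to count these indices. Take a $\theta$ attaining $N_\pi$ for the full marked sample, and let $j$ attain the inner minimum. The other two terms exceed this minimum by at least $1/3$. If observation $i$ does not contribute to the $j$th count, deleting it leaves a value of at least $N_\pi-2/3$ at $\theta$. Then $N^0(X_i)\le N_\pi<N^-+1$, so $X_i\notin U_i$. The number of such observations is
$$n-\ell_j-N_\pi\ge n/4-N(\Theta,w).$$
Integration over $0\le\pi\le1$ completes the proof. □

## 4 Proof of the Weak Representation

We first show that the fluctuation of $O_n(x)$ is asymptotically some Lipschitz function of two counts in the direction $u_0$. Affine invariance then identifies that function.

Translate so that $EX=0$. Write $O=O(x)$, $\theta_0=(u_0,\nu,\zeta)$, and
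$$Z_n=\sqrt n\log\frac{1+O_n(x)}{1+b_n(x)},\qquad\widehat a=n^{-1/2}\big(C_1(\theta_0,0)-n/2,\ C_3(\theta_0,0)-n/2\big).$$

**Proof of Theorem 2.** By Lemma 10 below, $\{1+b_n(x)\}/(1+O)\to1$. So it suffices to prove
$$Z_n=-\frac{\sqrt n\,(V_n+OY_n)}{\zeta(1+O)}+o_p(1).\tag{12}$$
We may pass to subsequences. By the same lemma we may assume that $\zeta$, $F'(\nu)$, $G'(\zeta)$, $\beta$ and $1/(1+O)$ converge, the first three to positive limits. We may also assume that $\widehat a$ converges in law to a nondegenerate centered normal vector $\xi$. The right side of (12) is then $L(\widehat a)+o_p(1)$ for a fixed nonzero linear form $L$.

*Step 1: reduction to a function of $\widehat a$.* Choose $\rho_n\to0$ so slowly that, with probability tending to one, the maximizing triple $(u,M(u),S(u))$ lies within $\rho_n$ of $\theta_0$. For real $\tau$, now put
$$\Theta_\tau=\big\{\theta:\ |\theta-\theta_0|\le\rho_n,\ 1+R(\theta)\ge\{1+b_n(x)\}e^{\tau/\sqrt n}\big\}.$$
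If $\rho_n$ decreases slowly enough, this set eventually contains $(u_0,\nu-\rho_n/2,\zeta-\rho_n/2)$ and so is nonempty. For $\omega\ge0$ and $a=(a_1,a_3)$, set $a_2=-a_1$ and define
$$Q_n(\tau,\omega,a)=\frac1{\sqrt n}\max_{\theta\in\Theta_\tau}\min_j\Big\{C_j(\theta,\omega/\sqrt n)-C_j(\theta_0,0)+\frac n2+\sqrt n\,a_j-\ell_j\Big\}.$$
This is nonincreasing in $\tau$ and $1$-Lipschitz in $a$. Almost surely,
$$N(\Theta_\tau,\omega/\sqrt n)=\sqrt n\,Q_n(\tau,\omega,\widehat a).$$
Lemma 11 below shows that, for fixed arguments,
$$\operatorname{Var}Q_n(\tau,\omega,a)\to0,\qquad\liminf_n\,\{EQ_n(\tau,\omega,a)-EQ_n(\tau,0,a)\}\ge\kappa\omega/96.\tag{13}$$

Along a further subsequence, $EQ_n(\tau,0,a)$ has a limit $Q(\tau,a)\in[-\infty,\infty]$ for all rational $\tau$ and all $a$. Put
$$\Gamma(a)=\sup\{\tau\in\mathbb Q:Q(\tau,a)\ge0\}.$$
Let $\tau<\Gamma(a)$ be rational and let $\omega>0$. On the event $|\widehat a-a|\le\kappa\omega/200$, (13) gives $Q_n(\tau,\omega,\widehat a)\ge\kappa\omega/200$, apart from an event of vanishing probability. Since $s\ge1/8$ on $\Theta_\tau$ for large $n$, (9) yields
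$$\Pr\big(|\widehat a-a|\le\kappa\omega/200,\ Z_n<\tau-16\omega\big)\to0.\tag{14}$$
If instead $\tau>\Gamma(a)$ is rational, then $Q(\tau,a)<0$. By (8), (13) and the choice of $\rho_n$, there is $\delta>0$ with
$$\Pr\big(|\widehat a-a|\le\delta,\ Z_n\ge\tau\big)\to0.\tag{15}$$

Every nonempty open set has positive probability under the law of $\xi$. Comparing (14) at $a$ with (15) at $a'$ therefore gives $\Gamma(a')\ge\Gamma(a)-16\omega$ whenever $|a'-a|<\kappa\omega/200$. So $\Gamma$ is finite and Lipschitz, or else identically $+\infty$ or $-\infty$.

Now cover any compact set by finitely many of the neighborhoods in (14) and (15). In the infinite cases we find $Z_n\to\pm\infty$ in probability, which is impossible because $0$ is a median of $Z_n$. Hence $\Gamma$ is Lipschitz, and the same covering gives
$$Z_n=\Gamma(\widehat a)+o_p(1).\tag{16}$$
Both (14) and (15) were obtained with a margin of order $\sqrt n$ in the counts. So (16) holds, with the same $\Gamma$ and $\widehat a$, after $o(\sqrt n)$ replacements.

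*Step 2: identification of $\Gamma$.* Fix $\alpha$ and $\gamma$. Apply $T=T_{\alpha/\sqrt n,\gamma/\sqrt n}$ to every observation, and denote the resulting statistics by stars. By affine invariance,
$$O_n^*(x)=O_n(T^{-1}x),\qquad T^{-1}x=x-\frac{\alpha+\gamma\zeta O}{\sqrt n+\gamma}\,u_0.$$
Lemma 10(iii) then gives
$$Z_n^*=Z_n-\frac{\alpha+\gamma\zeta O}{\zeta(1+O)}+o_p(1).$$
The two counts in $\widehat a$ change by binomial counts over intervals of length $O(n^{-1/2})$ at $\nu$ and $\nu\pm\zeta$. By Chebyshev's inequality and the equicontinuity of $F'$,
$$\widehat a^*=\widehat a+h+o_p(1),\qquad h=\big(-F'(\nu)\alpha,\ \beta\alpha-G'(\zeta)\zeta\gamma\big),$$
where the coefficients are taken at their limits. Adding $h$ to $\widehat a$ adds $\alpha$ to $\sqrt nV_n$ and $\zeta\gamma$ to $\sqrt nY_n$. Thus $Z_n^*=Z_n+L(h)+o_p(1)$. The linear map $(\alpha,\gamma)\mapsto h$ is invertible.

By (4), the total variation distance between the laws of the original and transformed samples is at most $\{K(\alpha^2+\gamma^2)\}^{1/2}\le C|h|$. Hence (16) gives
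$$\limsup_n\Pr\big(|Z_n^*-\Gamma(\widehat a^*)|>\varepsilon\big)\le C|h|\quad\text{for each }\varepsilon>0.$$
Substituting the expansions of $Z_n^*$ and $\widehat a^*$, and then letting $\varepsilon\downarrow0$, we obtain
$$\Pr\big(\Gamma(\xi+h)-\Gamma(\xi)\ne L(h)\big)\le C|h|.$$

Take $h=2^{-i}e$ for either coordinate vector $e$. By the Borel–Cantelli lemma, almost surely $\Gamma(\xi+h)-\Gamma(\xi)=L(h)$ for all large $i$. A Lipschitz function is differentiable almost everywhere, and $\xi$ has a positive density. So the Lipschitz function $\Gamma-L$ has gradient zero almost everywhere and is constant. The constant is zero, because $Z_n$ has median $0$ and $L(\xi)$ is a nondegenerate centered normal variable. This proves (12). □

**Lemma 10** *Under the assumptions of Theorem 2 the following hold. In (i) and (iii), $o(n)$ observations may be replaced arbitrarily.*

*(i) $1/4\le\zeta(u)\le C$, and $\sup_u\{|M(u)-\nu(u)|+|S(u)-\zeta(u)|\}=o_p(1)$.*

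*(ii) $P(A_j(\theta)^w\triangle A_j(\theta_0))\le C\sqrt\rho$ whenever $|\theta-\theta_0|\le\rho$ and $w\le\rho\le1$.*

*(iii) $\{1+O_n(x)\}/(1+O)\to1$ in probability, and every maximizing triple is $\theta_0+o_p(1)$. For nonrandom $t=o(1+O)$,*
$$O_n(x+tu_0)-O_n(x)=(t/\zeta)\{1+o_p(1)\}.$$

*(iv) The densities $F'$ are equicontinuous. The numbers $F'(\nu)$ and $G'(\zeta)$, and the eigenvalues of $\operatorname{Cov}(\widehat a)$, are bounded away from zero.*

**Proof.** (i) Let $F_u$ be the distribution function of $u'X$. Applying (**I**) to halfspaces gives, almost everywhere,
$$\kappa F_u(1-F_u)\le F_u'\le1.\tag{17}$$
This yields uniformly exponential tails, $\operatorname{Var}(u'X)\le C$, and the bounds on $\zeta(u)$. It also shows that $F_u(t)$ and $F_u(m+t)-F_u(m-t)$ have derivatives in $t$ of at least $\kappa/16$ while their values lie in $[1/4,3/4]$. Hence a small error $\varepsilon$ in Kolmogorov distance changes the median and the modified MAD by at most $C(\varepsilon+k/n)$. The first VC bound now gives (i).

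(ii) Chebyshev's inequality gives $\Pr(|(u-u_0)'X|>\sqrt\rho)\le C\rho$. Off this event, membership of the symmetric difference puts $u_0'X$ within $C\sqrt\rho$ of $\nu$ or $\nu\pm\zeta$, and $F'\le1$. The same argument gives $\sup|F_u-F|\le C|u-u_0|^{1/2}$.

(iii) By (i), the two ratios in (1) differ by $o_p(1+O)$, uniformly in $u$. Moving $x$ to $x+tu_0$ does not affect this conclusion. By (3), maximizers $\widehat u$ at $x$ and $\widetilde u$ at $x+tu_0$ are both $u_0+o_p(1)$. By (i) and the last bound in the proof of (ii), their triples are $\theta_0+o_p(1)$. Finally,
$$\frac{t\,\widehat u'u_0}{S(\widehat u)}\le O_n(x+tu_0)-O_n(x)\le\frac{t\,\widetilde u'u_0}{S(\widetilde u)}.$$

(iv) Hellinger distance decreases under projection. So (4) with $\gamma=0$ shows that $\sqrt{F'}$ has a weak derivative with squared $L^2$ norm at most $K$. It is therefore Hölder continuous with exponent $1/2$ and constant $\sqrt K$. Since $F'\le1$, equicontinuity follows. The lower bounds on $F'(\nu)$ and $G'(\zeta)$ come from (17). By (17) and $\zeta\ge1/4$, both $[\nu-\zeta,\nu]$ and $[\nu,\nu+\zeta]$ have probability at least $c$. These probabilities sum to $1/2$, so the correlation $4\{F(\nu)-F(\nu-\zeta)\}-1$ of the two counts stays away from $\pm1$. □

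**Lemma 11** *In the setting of the proof of Theorem 2, (13) holds.*

**Proof.** Put $w=\omega/\sqrt n$, and let $f_\theta$ be the indicator of $\bigcup_j\{A_j(\theta)^w\triangle A_j(\theta_0)\}$. By Lemma 10(ii) and the first VC bound,
$$\sup_{\Theta_\tau}Pf_\theta+E\sup_{\Theta_\tau}\widehat P_nf_\theta\to0.\tag{18}$$
Fix the sample and a $\theta$ attaining $Q_n(\tau,\omega,a)$. Replacing $X_i$ by $X_i'$ lowers $Q_n$ by at most $n^{-1/2}\{f_\theta(X_i)+f_\theta(X_i')\}$. By Efron–Stein, $\operatorname{Var}Q_n$ is at most twice the left side of (18).

For the second assertion, fix $\delta>0$ and let $W=(1-|\widehat a-a|/\delta)_+$. Then $EW$ has a positive limit, and $W$ changes by $O(n^{-1/2})$ when one observation is changed. Considering only the first count, (18) shows that $E\,N(\Theta_\tau,w)_+=o(n)$. Lemma 9 with $p=1/4$ therefore gives
$$E\big[W\{Q_n(\tau,\omega,\widehat a)-Q_n(\tau,0,\widehat a)\}\big]\ge\frac{\kappa\omega}{96}EW-o(1).$$
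By the Lipschitz property in $a$ and the variance bound, the left side is at most
$$\{EQ_n(\tau,\omega,a)-EQ_n(\tau,0,a)+2\delta\}EW+o(1).$$
Divide by $EW$, let $n\to\infty$, and then let $\delta\downarrow0$. □

## 5 Proofs for the Normal Model

By invariance, take $P=N_d(0,I)$ and $x=re_1$, so that $\theta_0=(e_1,0,\zeta)$. Write $X_i=(z_i,g_i)$ with $g_i\in\mathbb R^{d-1}$, and let $z=(z_1,\dots,z_n)$.

**Proof of Theorem 4.** For (i), it suffices to show that each bound in (7) holds for $O_n(x)$, in place of $b_n(x)$, with probability greater than $1/2$.

*Upper bound in (i).* We use the first VC bound, Chebyshev's inequality and Lemma 12 below. With probability at least $3/4$, the following hold together:

* $|M(u)|\le C\sqrt{d/n}$ and $|S(u)-\zeta|\le Cq$ for all $u$;
* $|(\widehat P_n-P)A_3(\theta_0)|\le C/\sqrt n$;
* the bound (20) of Lemma 12.

The slab with center $M(u)$ and half-width $S(u)$ holds at least $(n+k-1)/2$ observations, and its probability is at most $2\Phi(S(u))-1$. With $\rho=|u-e_1|$, it follows that
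$$S(u)\ge\zeta+ck/n-C/\sqrt n-Cq(\rho+q).$$
Since $r\ge\sqrt d$, we also have $|u'x-M(u)|/r\le1-\rho^2/2+C/\sqrt n$ when $u'e_1\ge0$. These directions suffice once absolute values are taken. As $Cq\rho-\rho^2/2\le C^2q^2/2$, the upper bound follows.

*Lower bound in (i).* We construct a direction that pulls inward the observations near the boundary of the central slab. Fix a small $\varepsilon>0$, and put
$$\rho=\varepsilon q,\qquad v_i=\operatorname{sign}(z_i)\mathbf 1\{\,||z_i|-\zeta|\le\rho\,\},\qquad H=\sum_iv_i^2,\qquad g=\sum_iv_ig_i.$$
Project on the vector $(1,-\rho g/|g|)$, whose length does not affect the score. The point $x$ projects to $r$.

Given $z$ and $g$, the vector $(g'g_i/|g|)_{i\le n}$ equals $v|g|/H$ plus a standard normal vector in the orthogonal complement of $v$. On an enlarged probability space, the projected observations can therefore be written
$$y_i=z_i-\rho\epsilon_i-tv_i,\qquad t=\rho\,(|g|-v'\epsilon)/H,$$
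where $\epsilon\sim N_n(0,I)$ is independent of $(z,g)$. Now $H/(n\rho)\to4\phi(\zeta)\in(1,2)$ and $|g|^2/(Hd)\to1$ in probability, while $v'\epsilon=O_p(\sqrt H)$. So, with probability tending to one, $t_0\le t\le2t_0$, where $t_0=\sqrt\varepsilon\,q^2/2$.

The variables $y_i^0=z_i-\rho\epsilon_i-t_0v_i$ are i.i.d. and symmetric, with density bounded below near zero. For $|s-\zeta|\le\rho$ and large $n$,
$$\Pr(|y_1^0|\le s)\ge2\Phi\big(s/\sqrt{1+\rho^2}\big)-1+c_1t_0,\tag{19}$$
with $c_1>0$ universal. To see this, condition on a $z_1$ with $v_1\ne0$. Since $t_0\le\rho$, the shift gains probability at least $\phi(3)t_0/\rho$ at the near endpoint of $[-s,s]$. It loses at most $e^{-c/\rho^2}t_0/\rho$ at the far endpoint. Also $\Pr(v_1\ne0)\ge\rho$, which proves (19).

Only $o_p(nq^2)$ indices have $|\rho\epsilon_i|>\zeta/4$. For every other index, either $y_i=y_i^0$, or the two have the same sign and $\zeta/2<|y_i|\le|y_i^0|$. Thus the two empirical distribution functions differ by $o_p(q^2)$ near zero. It follows that $|\mathrm{Med}(y)|\le C/\sqrt n+o(q^2)$ with probability at least $0.9$.

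Next take
$$s=\zeta(1+\rho^2/2)-c_1t_0/2+C_1(k/n+n^{-1/2}),$$
with $C_1$ a large universal constant. Then $|s-\zeta|\le\rho$ for large $n$. By (19) and Chebyshev's inequality, with probability at least $0.9$ there are at least $(n+k)/2+1$ indices with $|y_i|\le s$. In that case $\mathrm{MAD}^{(k)}(y)\le s+|\mathrm{Med}(y)|$, and so
$$O_n(x)\ge\frac{r-|\mathrm{Med}(y)|}{s+|\mathrm{Med}(y)|}.$$
Choosing $\varepsilon$ so small that $\zeta\rho^2/2\le c_1t_0/4$ gives the lower bound.

*Part (ii).* Let $S_*=\inf_b\mathrm{MAD}(z_1+b'g_1,\dots,z_n+b'g_n)$, which is $O_p(1)$. By Lemma 8, $\sup_u|M(u)|/S(u)=O_p(1)$. Hence $1+O_n(x)=r/S_*+O_p(1)$, and
$$\log\{1+O_n(x)\}=\log r-\log S_*+O_p(1/n).$$
By Theorem 1, $U_n=\sqrt n(\log S_*-m_n)$ is tight for suitable constants $m_n$.

Let $e$ be the least squares residual of $z$ on the $g_i$ and an intercept. Let $\widetilde z$ be $z$ centered at its mean, and put $B=|e|^2/|\widetilde z|^2$. By equivariance, $S_*=B^{1/2}|\widetilde z|\,\Psi$, where $\Psi$ depends only on $e/|e|$ and the $g_i$. Standard normal theory shows that $B$ has the $\mathrm{Beta}((n-d)/2,(d-1)/2)$ law and is independent of $(|\widetilde z|,\Psi)$. By rotation invariance of the centered design, $B$ is also independent of $z$.

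The variable $\xi_n=\tfrac12\sqrt n\log\{B/(1-d/n)\}$ has a nondegenerate normal limit and is independent of $U_n-\xi_n$. If (6) held with any centering, $U_n$ would be a function of $z$ up to $o_p(1)$. In a subsequential limit, $\xi$ would then be independent of $U$, and also independent of $U-\xi$. The characteristic functions would satisfy
$$|\varphi_U|=|\varphi_\xi|\,|\varphi_{U-\xi}|=|\varphi_\xi|^2|\varphi_U|,$$
which is false at small nonzero arguments. □

**Lemma 12** *Let $P=N_d(0,I)$ and $d=o(n)$. For large $n$, with probability at least $0.9$, every $\theta$ with $|\theta-\theta_0|\le3$ satisfies*
$$\big|(\widehat P_n-P)A_3(\theta)-(\widehat P_n-P)A_3(\theta_0)\big|\le Cq\,(|\theta-\theta_0|+q).\tag{20}$$

**Proof.** As $u$ travels once around a great circle, $u'X$ crosses a given level at most twice. By rotation invariance, the probability of a crossing on an arc is at most its length divided by $\pi$. Together with the bounded normal density, this gives
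$$P(A_3(\theta)\triangle A_3(\theta'))\le C|\theta-\theta'|.$$

Let $\Omega(\rho)$ be the supremum of the left side of (20) over $|\theta-\theta_0|\le\rho$, where $q\le\rho\le6$. Chain along nets of mesh $\rho2^{-i}$, stopping at the first $i=I$ with mesh at most $d/n$. The $i$th net has log-cardinality at most $Cd(i+1)$, and $I\le C\log(n/d)$. Apply the Bernstein bound to the links and the second VC bound to the remaining symmetric differences. This gives
$$E\Omega(\rho)\le C\sum_{i\le I}\left\{\sqrt{\frac{\rho2^{-i}d(i+1)}n}+\frac{d(i+1)}n\right\}+C\frac dn\log\frac nd\le C\sqrt{\rho q^3},$$
since $q^3\log^2(1/q)\le Cq^2\le C\sqrt{\rho q^3}$. By Markov's inequality,
$$\Pr\{\Omega(2^jq)>C_2\,2^jq^2\}\le C2^{-j/2}/C_2.$$
Sum over $j\ge0$ with $2^jq\le6$, and take $C_2$ large. □

**Proof of Corollary 5.** (i) A sample containing $X_*$ arises from a sample independent of $X_*$ by one replacement. So we may condition on an independent $X_*=re$, with $|e|=1$, and allow $J=o(n/\sqrt d)$ replacements. The center $b_n(\sqrt d\,e)$ is $O(\sqrt d)$, so Theorem 1 gives
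$$\zeta O_n(\sqrt d\,e)=\sqrt d+\delta_n+o_p(1).$$
The function $t\mapsto O_n(te)$ is convex. By Lemma 10(i), its Lipschitz constant is at most $1/\zeta+o_p(1)$, and its secant slope over $[0,\sqrt d/2]$ is $1/\zeta+o_p(1)$. Hence all its slopes beyond $\sqrt d/2$ are $1/\zeta+o_p(1)$. Since $\sqrt2(r-\sqrt d)\xrightarrow{d}N(0,1)$, part (i) follows.

(ii) By (i), the level of the customary rule is
$$1-\Phi\big(\Phi^{-1}(1-\alpha)-\sqrt2\,\delta_n\big)+o(1).$$
For $k\le d$ we have $k/n=o(q^2)$. Multiplying (7) by $\sqrt d$ gives
$$c\,(d/n^{4/7})^{7/6}-o(1)\le\delta_n\le C\,(d/n^{4/7})^{7/6}+o(1),$$
which proves both claims.

(iii) Here $n^{-1/2}=o(q^2)$. By (7), $\delta_n>0$ at $k=\lceil c'nq^2\rceil$ and $\delta_n<0$ at $k=\lceil C'nq^2\rceil$, for suitable constants $c'<C'$ and large $n$. Since (8) and (9) also hold for $k+1$, the proof of Theorem 1 gives (5) for the outlyingness with $k+1$ about the center defined with $k$. Taking $\lambda=1$ shows that consecutive values of $k$ change $\delta_n$ by $O(\sqrt{d/n})=o(1)$. Any $k$ in this range at which $\delta_n$ vanishes or changes sign has the required properties. □
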